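# Montage-Blind Spike Detection: A Sharp Threshold for Sparse Bipolar Montages in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipolar electroencephalography (EEG) channel is the difference of two electrode potentials. The list of electrode pairs, called the montage, varies between studies. Models such as Nested Deep Learning (NDL) aim to work across montages from the waveforms alone. We determine when this is possible without loss, for a spike of known waveform in independent Gaussian electrode noise of known variance. The $d$ channels form an unknown spanning tree with degrees at most $\Delta$, where $\log(d+1)\le\Delta\le d^{o(1)}$ and $d\to\infty$. The spike energy is at least of order $\sqrt d$, the worst-case detection limit under a known montage. With $(2+\varepsilon)\log_2d$ time samples, a polynomial-time detector asymptotically attains the best worst-case power available under a known montage. With $(2-\varepsilon)\log_2d$ samples, no detector has worst-case power asymptotically above its level. Exact agreement between montages needs exponentially longer windows. Exactly invariant detectors are almost everywhere constant with $d-1$ samples, and can be asymptotically optimal with $d$ samples. An exactly invariant NDL model with ReLU networks and at least three channels is constant for every window length.

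## 1 Introduction

Clinicians locate the origin of epileptic seizures partly from spikes, which are brief discharges seen in EEG recordings. An EEG device measures only differences of potentials, and different studies display different pairs of electrodes. A detector that serves many studies must therefore cope with many montages.

Several approaches have been examined. Wei et al. (2024) propose NDL, which pools an arbitrary collection of channel waveforms with softmax weights and uses no electrode labels. They aim at one algorithm for all channel setups, so that clinicians can work in the montage they prefer. Their consistency theory concerns a single data distribution. Zhou et al. (2026) remove the effect of the reference by inverting a known reference operator. Mohammadi and Zarei (2026) represent a bipolar montage by an incidence matrix in their audit of seizure detectors. Steglich et al. (2026) measure how EEG foundation models respond to changes of the electrode set.

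This work leaves two questions open. First, how much power does a detector lose when it is not told the montage? Second, can a useful detector give exactly the same answer under every montage?

We answer both questions for a spike of known waveform in white Gaussian electrode noise, as the number of channels $d$ grows. Call a detector *blind* if it sees only the channel waveforms. Suppose that each electrode enters at most $\Delta$ channels, with $\log(d+1)\le\Delta\le d^{o(1)}$. We show that the loss from blindness changes from total to negligible when the window length $T$ crosses
$$T=2\log_2d.$$
Above this threshold, the background signals suffice to reconstruct almost all electrode potentials exactly, up to a common reference and a sign. Below it, no blind detector, whatever its architecture or training set, has guaranteed power at the detection limit of a known montage. For the second question the threshold is exactly $T=d$.

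The closest mathematical results concern hidden matchings. Dai, Cullina and Kiyavash (2019) show that the alignment of two Gaussian databases is governed by a comparison of mutual information with the logarithm of their size. Kunisky and Niles-Weed (2022) study such matchings in low and logarithmic dimension. Han, Rigollet and Stepaniants (2023) estimate a permutation that relates two covariance matrices. Bagaria et al. (2020) recover a hidden Hamiltonian cycle from independent edge weights. Mossel and Ross (2019) assemble a labeled graph from local neighborhoods. In our problem there is no second database and no vertex is observed. Moreover, one misplaced channel shifts every potential beyond it. Our main technical step uses the integrality of the montage to show that local mistakes do not propagate.

Section 2 describes montages, and Section 3 states the model. Section 4 gives the algorithm and the sharp threshold. Section 5 treats exact invariance. The proofs are in the supplementary material.

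We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2 Bipolar Montages

There are $n=d+1$ electrodes, whose potentials over $T$ time points are the rows of $V\in\mathbb R^{n\times T}$. A *montage* is a $d\times n$ matrix $M$ with rows of the form $(e_i-e_j)^\top$, such that the pairs $\{i,j\}$ form a spanning tree. The order and signs of the rows are arbitrary. The recording is $X=MV$. Let $\mathcal M(\Delta)$ be the set of montages with maximum degree at most $\Delta$, where $\Delta\ge2$. Thus $\mathcal M(2)$ consists of paths, and $\mathcal M(d)$ contains all trees, including the single-reference montages.

Clinical montages often have redundant channels. The temporal central parasagittal montage used by Wei et al. (2024) is a connected graph with 19 vertices, 22 edges and maximum degree 4. Such montages reduce to trees. Scan the channels in order, and delete each one that is a signed sum of channels already kept. Under the model below this almost surely leaves a spanning tree that depends only on the montage. Hence Theorem 2, apart from its running time, also holds for connected graphs with degrees at most $\Delta$.

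## 3 Model

We assume that
$$V=\mu s^\top+E,\qquad X=MV. \tag{1}$$
The unit vector $s\in\mathbb R^T$ is the known waveform, $\mu\in\mathbb R^n$ is the unknown topography, and $E$ has independent $N(0,1)$ entries. After an orthogonal change of the time coordinates we may take $s=e_1$. The first column of $X$ is then $x=M(\mu+\zeta)$ with $\zeta\sim N(0,I_n)$. The other $T-1$ columns are background.

Since $M\mathbf 1=0$, the mean $\bar\mu$ of the entries of $\mu$ is invisible. We test $\mu=0$ against
$$\Theta(\theta)=\{\mu:\ \|\mu-\bar\mu\mathbf 1\|_2^2\ge\theta\sqrt{2n}\}.$$
A blind detector is any measurable function $\phi:\mathbb R^{d\times T}\to[0,1]$. The best guaranteed power at level $\alpha\in(0,1)$ is
$$\beta_n=\sup\Big\{\inf_{M\in\mathcal M(\Delta),\ \mu\in\Theta(\theta)}\mathbb E_{M,\mu}\phi\ :\ \sup_{M\in\mathcal M(\Delta)}\mathbb E_{M,0}\phi\le\alpha\Big\}. \tag{2}$$
Limits are taken as $n\to\infty$. The quantities $T$ and $\Delta$ may depend on $n$, and $\theta>0$ is fixed unless stated otherwise.

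**Proposition 1.** *(a) If the montage is known, the best guaranteed power tends to $\Phi(\theta-z_\alpha)$. Hence $\limsup\beta_n\le\Phi(\theta-z_\alpha)$.*

*(b) There is an absolute constant $C$ such that, if $T\ge C\log n$, every $M\in\mathcal M(d)$ can be recovered with probability tending to one, up to a permutation of the electrodes and one sign. In this case $\beta_n\to\Phi(\theta-z_\alpha)$.*

**Remark 1.** Part (b) is elementary. It estimates every covariance between two channels correctly, which takes many more samples than are needed. The true threshold is suggested by a count of information. One sample of the channel $V_j-V_i$ carries half a bit about $V_j$, and it takes $\log_2n$ bits to name $j$. This count supposes that the potentials $V_j$ are available, whereas they must themselves be found.

## 4 Blind Estimation and Detection

For positive definite $k\times k$ matrices, let
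$$\mathcal D(S,A)=\tfrac12\{\operatorname{tr}(A^{-1}S)-k-\log\det(A^{-1}S)\}.$$
Fix an even integer $L$. A *chain* $\tau$ is a sequence of $L$ distinct channels $l_1,\dots,l_L$ with signs $\sigma_1,\dots,\sigma_L$. Its *reversal* lists the channels in the opposite order with the opposite signs. Given $p$ background columns $Z\in\mathbb R^{d\times p}$, let $Z_\tau$ have rows $\sigma_tZ_{l_t}$, and put $\widehat A_\tau=Z_\tau Z_\tau^\top/p$. If $\tau$ follows a path of the tree, then $\widehat A_\tau$ has mean $A_0$. This is the tridiagonal matrix with $2$ on the diagonal and $-1$ next to it.

**Algorithm 1.** The input is $Z$ and constants $L$, $\eta\in(0,1)$ and $\delta>0$.

1. Call a chain *plausible* if $\mathcal D(\widehat A_\tau,A_0)\le1$, and *tight* if $\mathcal D(\widehat A_\tau,A_0)\le\eta$.
2. *Retain* a tight chain if none of its channels belongs to more than $n^\delta$ tight chains.
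3. *Link* two plausible chains if one is the reversal of the other, or if they share a block of $L/2$ consecutive signed channels. Select a connected component with the largest number of retained chains.
4. Place the chains of this component in $\mathbb Z^d$, where a chain that starts at $w(\tau)$ visits the points $w(\tau)+\sum_{u\le t}\sigma_ue_{l_u}$. Start one chain $\tau_*$ at the origin and proceed along a spanning tree of links. Translate each new chain so that the shared block, or the whole chain for a reversal, visits the same points as in the chain already placed.
5. Output the matrix $W$ whose rows are the distinct starting points of the retained chains in the component.

For fixed $L$ the number of operations is polynomial in $d$ and $p$. For a set $\mathcal I$ of electrodes, let $I_{\mathcal I}$ be the matrix with rows $e_i^\top$, $i\in\mathcal I$.

**Theorem 1.** *Assume (1). Let $\varepsilon>0$, $\Delta=n^{o(1)}$ and $p=\lceil(2+\varepsilon)\log_2n\rceil$. There are $L,\eta,\delta$ and $c>0$, depending only on $\varepsilon$, such that the following holds for large $n$ and every $M\in\mathcal M(\Delta)$. With probability at least $1-n^{-c}$, up to the order of the rows,*
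$$WM=\pm\begin{pmatrix}I_{\mathcal I}\\ \Gamma\end{pmatrix}-\mathbf 1z_*^\top, \tag{3}$$
*where $z_*\in\mathbb Z^n$, the matrix $\Gamma$ has at most $n^{1-c}$ rows, and $\|\Gamma^\top\Gamma\|_F^2\le n^{1-c}$. Moreover, setting $\mathcal I=\emptyset$ when this fails, each electrode belongs to $\mathcal I$ with probability at least $1-n^{-c}$.*

Identity (3) is algebraic. Thus $W$ reconstructs the electrodes in $\mathcal I$ throughout a recording, whatever signals occur outside the $p$ background samples. Our main result shows that this reconstruction is enough for optimal detection, and that the constant 2 cannot be lowered.

**Theorem 2.** *Assume (1), and fix $\varepsilon\in(0,1)$.*

*(a) If $\Delta=n^{o(1)}$ and $T\ge(2+\varepsilon)\log_2n$, then $\beta_n\to\Phi(\theta-z_\alpha)$. A polynomial-time detector of asymptotic level $\alpha$ attains this limit.*

*(b) If $\Delta\ge\log n$ and $T\le(2-\varepsilon)\log_2n$, then $\beta_n\to\alpha$. If $\Delta=d$, this remains true for $\theta=n^\nu$, with some $\nu=\nu(\varepsilon)>0$.*

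Theorem 1 is proved in Section S4. Near the threshold, wrong chains can look like true ones. Lemma S2 implies, however, that a plausible chain has a bounded number of breaks, no matter how large $L$ is. Each plausible chain therefore has a unique integer translate in which no electrode appears often. These translates agree wherever two chains overlap.

Theorem 2 is proved in Section S5. For part (b), we attach most electrodes to random hubs and give each of them twice the spike amplitude of its hub. With this choice, two effects of the spike cancel unless the hub of a channel can be identified.

## 5 Exact Invariance

A measurable function $\phi$ on $\mathbb R^{d\times T}$ is *exactly invariant* on a class of montages if $\phi(MV)=\phi(M'V)$ for all $M,M'$ in the class and almost every $V$.

**Theorem 3.** *(a) If $T<d$, every function that is exactly invariant on $\mathcal M(2)$ is constant almost everywhere.*

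*(b) If $T\ge d$, there is a detector that is exactly invariant on $\mathcal M(d)$ and, under (1), has level $\alpha+o(1)$ and guaranteed power $\Phi(\theta-z_\alpha)+o(1)$.*

It is well known that invariance under all invertible linear maps leaves only trivial tests when the dimension exceeds the sample size; see, for example, Hoff (2015). Part (a) needs only finitely many changes of montage. It applies to every data distribution with a density, and it is an application of Moore's (1966) ergodicity theorem. The detector in part (b) uses the short vectors of the lattice generated by the channels. We make no claim about its running time.

An NDL model has output $g\{S(X)\}$ on the logit scale. Each entry of $S(X)$ is a sum of products of an entry of $X$ and a softmax weight. The softmax scores and $g$ are ReLU networks. Here $X$ contains both the signal and the background segments of Wei et al. (2024).

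**Proposition 2.** *Let $d\ge3$, and let $T$ be arbitrary. An NDL model that is exactly invariant on $\mathcal M(2)$ is constant.*

Both results are proved in Section S6. Proposition 2 does not conflict with the experiments of Wei et al. (2024), which concern accuracy across channel setups rather than identical outputs.

## 6 Conclusion and Discussion

In Model (1), about $2\log_2d$ time samples can replace the electrode labels of a sparse bipolar montage for the purpose of detection. Fewer samples cannot, once degrees of order $\log d$ are allowed. Identical outputs across montages require $d$ samples, and no nonconstant NDL model has them when $d\ge3$. This favors judging a foundation model by its accuracy under each montage, without requiring exact agreement.

The results have limitations. Scalp EEG is spatially correlated, and our constant is specific to independent electrode noise. The exponent in the running time of Algorithm 1 is large, so the algorithm is not meant for practical use. For bounded degrees we prove only that $(2+\varepsilon)\log_2d$ samples suffice. For unrestricted trees, Proposition 1 and Theorem 2(b) give a threshold of order $\log d$, and we have not determined its constant.

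---

# Supplementary Materials

## S1 Additional Notations

We write $A\preceq B$ if $B-A$ is positive semidefinite. The principal submatrix of $A$ on an index set $J$ is $A_J$. The letter $C$ denotes absolute constants. All $o(\cdot)$ and $o_P(\cdot)$ terms are uniform over the montages and topographies under consideration. Let $R$ be the $L\times(L+1)$ matrix with rows $(e_t-e_{t-1})^\top$, $t=1,\dots,L$. Then $A_0=RR^\top$, $\det A_0=L+1$, and $R^\top A_0^{-1}R$ is the projection onto $\mathbf 1^\perp$.

## S2 Useful Lemmas

**Lemma S1.** *Let $\widehat A$ be the sample second moment matrix of $p$ independent $N(0,A)$ vectors of fixed dimension, with $A$ positive definite. For fixed $t\ge0$,*
$$\Pr\{\mathcal D(\widehat A,A)\ge t\}\le e^{-pt+o(p)},$$
*uniformly in $A$.*

Proof: The law of $\mathcal D(\widehat A,A)$ does not depend on $A$, so take $A=I$. The claim is the upper bound in Cramér's theorem (Dembo and Zeitouni 1998, Theorem 2.2.30). The rate function is $\mathcal D(\cdot,I)$, set to infinity off the positive definite cone, and the set where it is at least $t$ is closed. ∎

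**Lemma S2.** *Partition $\{1,\dots,L\}$ into classes. Let $r$ be the number of runs, that is, maximal intervals contained in one class. Let $A$ be positive definite and block diagonal with respect to the classes. Then*

*(a) $2\mathcal D(A_0,A)\ge(r-1)\log2+\log\{(L-r+2)/(L+1)\}$;*

*(b) if $\mathcal D(S,A_0)\le1$, then $2\mathcal D(S,A)\ge r\log2-C\sqrt r$, where $C$ does not depend on $L$.*

Proof: Put $\Psi(S)=\sum_J\log\det S_J-\log\det S$, where $J$ ranges over the classes. Since $A$ is block diagonal,
$$2\mathcal D(S,A)=\Psi(S)+2\sum_J\mathcal D(S_J,A_J)\ge\Psi(S).$$
Let the runs have lengths $k_1,\dots,k_r$. Two runs of one class are not adjacent, so
$$e^{\Psi(A_0)}=\frac{\prod_u(k_u+1)}{L+1}\ge\frac{2^{r-1}(L-r+2)}{L+1}\ge\frac{2^r}{r+1}. \tag{S1}$$
The first inequality follows by repeated use of $(k+1)(k'+1)\ge2(k+k')$, and the second uses $L\ge r$. This proves (a).

For (b), write $S=RBR^\top$, where $B$ is a positive definite operator on $\mathbf 1^\perp$. Its eigenvalues are those of $A_0^{-1}S$ and satisfy $\sum(\lambda-1-\log\lambda)\le2$. Hence they lie in $[e^{-3},5]$, and $\|B-I\|_F\le C$.

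Let $\Pi_J$ project onto the span of the rows of $R$ indexed by $J$, and put $\Pi=\sum_J\Pi_J$. The ratio $\det S_J/\det(A_0)_J$ is the determinant of the compression of $B$ to the range of $\Pi_J$. On $[e^{-3},5]$ we have $\lambda-1-C(\lambda-1)^2\le\log\lambda\le\lambda-1$. Therefore
$$\Psi(S)-\Psi(A_0)\ge\operatorname{tr}\{(\Pi-I)(B-I)\}-C\operatorname{tr}\{\Pi(B-I)^2\}.$$

The operator $\Pi$ is the sum, over the runs, of the centering projections on their vertex sets. The odd-numbered runs have disjoint vertex sets, and so do the even-numbered runs. Thus $0\preceq\Pi\preceq2I$. Also, $\Pi-I$ has rank at most $2r$, since each run contributes one averaging term and each of the $r-1$ shared vertices contributes one diagonal term. Hence $\|\Pi-I\|_F\le\sqrt{2r}$, and $\Psi(S)\ge\Psi(A_0)-C\sqrt r$. Now apply (S1). ∎

**Lemma S3.** *In a tree of diameter at least $4L$, any two paths with $L$ edges are joined by a sequence of such paths in which consecutive members share at least $L/2$ edges.*

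Proof: Let $Q$ be a longest path. Its subpaths with $L$ edges are joined by sliding. Take any path with $L$ edges, and let $v$ be its midpoint. Some endpoint $o$ of $Q$ is at distance at least $2L$ from $v$. One half of the given path, followed by the route from $v$ to $o$, is again a path. Slide along it to the subpath with $L$ edges that ends at $o$. Suppose that this subpath shares $k$ edges with $Q$. Then $L-k\le k$, since otherwise $Q$ could be lengthened. ∎

The next lemma uses the truncation argument of channel resolvability (Han and Verdú 1993). Define $\psi(u,v)=u^2-1-uv$.

**Lemma S4.** *Let $T\le(2-\varepsilon)\log_2n$ and $b\ge n^{1-\varepsilon/8}$. Let $V_1,\dots,V_b,U$ be independent $N(0,I_T)$ vectors, let $J$ be independently uniform on $\{1,\dots,b\}$, and put $Y=V_J+U$. Define*
$$\pi_j=\Pr(J=j\mid Y,V_1,\dots,V_b),\qquad v_j=e_1^\top V_j,\qquad u_j=e_1^\top(Y-V_j).$$
*For some $c=c(\var epsilon)>0$ and large $n$,*
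$$\mathbb E\pi_J\le n^{-c},\qquad \mathbb E\Big\{\sum_j\pi_j\psi(u_j,v_j)\Big\}^2\le n^{-c}.$$

Proof: Let $Q$ be the law under which $Y\sim N(0,2I_T)$ is independent of the $V_j$. Put
$$\ell_j=2^{T/2}\exp(\|Y\|_2^2/4-\|Y-V_j\|_2^2/2).$$
The true law of $(Y,V_1,\dots,V_b)$ has density $\bar\ell=b^{-1}\sum_j\ell_j$ with respect to $Q$, and $\pi_j=\ell_j/(b\bar\ell)$.

The variable $\log\ell_J-(T/2)\log2$ is a sum of $T$ independent centered subexponential terms, and $2^{T/2}\le n^{1-\varepsilon/2}$. With $\Lambda=n^{1-\varepsilon/4}$, Bernstein's inequality gives $\Pr(\ell_J>\Lambda)\le n^{-c'}$ for some $c'=c'(\varepsilon)>0$. Since $\mathbb E(1/\bar\ell)=1$, we get $\mathbb E\pi_J\le n^{-c'}+\Lambda/b$.

Write $\psi_j=\psi(u_j,v_j)$ and $\Xi=\sum_j\pi_j\psi_j$. If $u,v$ are independent standard normals, then $u-v$ is independent of $u+v$. Consequently
$$\mathbb E\{\psi(u,v)\mid u+v\}=\mathbb E\{u(u-v)\mid u+v\}-1=0.$$
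Under $Q$ and given $Y$, the variables $\ell_j\psi_j$ are therefore independent and centered. Split each according to whether $\ell_j\le\Lambda$, and center the two parts separately. Bounding the first parts in $L^2$ and the second in $L^1$ gives
$$\mathbb E|\Xi|=\mathbb E_Q\Big|b^{-1}\sum_j\ell_j\psi_j\Big|\le(\Lambda\,\mathbb E\psi_J^2/b)^{1/2}+2\,\mathbb E\{|\psi_J|1(\ell_J>\Lambda)\}.$$
This is at most a fixed negative power of $n$. Jensen's inequality gives $\mathbb E\Xi^4\le\mathbb E\psi_J^4\le C$. The claim follows from $\mathbb E\Xi^2\le(\mathbb E|\Xi|)^{2/3}(\mathbb E\Xi^4)^{1/3}$. ∎

## S3 Proof of Proposition 1

(a) When $M$ is known, the background is independent of $x$ and its law is free of $\mu$. Observing $x$ is equivalent to observing the projection of $\mu+\zeta$ onto $\mathbf 1^\perp$. The squared norm of this projection is $x^\top(MM^\top)^{-1}x$. The test that rejects for large values of it is the Neyman–Pearson test against the uniform prior on any sphere about the origin in $\mathbf 1^\perp$. Its power is constant on such spheres and increases with the radius, so it is maximin. The normal approximation to the $\chi^2_d$ law with noncentrality $\theta\sqrt{2n}$ gives the limit.

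(b) Use all $p=T-1$ background columns. By Bernstein's inequality and a union bound, rounding the entries of $ZZ^\top/p$ gives $MM^\top$ with probability tending to one when $T\ge C\log n$. The test in (a) can then be computed.

The rows of any montage form a basis of the lattice $\mathcal A=\{z\in\mathbb Z^n:\mathbf 1^\top z=0\}$. Two montages with the same Gram matrix therefore differ by an isometry of $\mathcal A$. Every such isometry is a coordinate permutation or its negative (Conway and Sloane 1999, Chapter 4). ∎

## S4 Proof of Theorem 1

For a chain $\tau$, let $M_\tau$ have rows $\sigma_tM_{l_t}$, and put $A_\tau=M_\tau M_\tau^\top$. This matrix is positive definite and is the mean of $\widehat A_\tau$. The channels of $\tau$ form a forest in the true tree. Let $m(\tau)$ be its number of components. The components partition $\{1,\dots,L\}$, and $A_\tau$ is block diagonal for this partition. Let $r(\tau)\ge m(\tau)$ be the number of runs.

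Call $\tau$ *genuine* if $A_\tau=A_0$. Equivalently, there is a path $i_0,\dots,i_L$ in the tree such that the rows of $M_\tau$ are $\pm(e_{i_t}-e_{i_{t-1}})^\top$, with one common sign. We call $\tau$ positive or negative according to this sign.

**Step 1: plausible chains have few breaks.** Put $\kappa=(\log2)/(2+\varepsilon)$, so that $n\le e^{\kappa p}$. Fix $\kappa'$ with $\kappa<\kappa'<\frac12\log2$.

For fixed $L$, at most $n^m(2L\Delta)^LL!\,2^L=n^{m+o(1)}$ chains have $m(\tau)=m$. To see this, choose one vertex in each component, add the edges one at a time, and then choose their order and signs. In the same way, at most $n^{m-1+o(1)}$ of these chains contain a given channel. By Lemma S1, the event
$$\mathcal E=\{\mathcal D(\widehat A_\tau,A_\tau)\le\kappa'm(\tau)\text{ for all chains }\tau\}$$
fails with probability at most $e^{-p(\kappa'-\kappa)+o(p)}$.

On $\mathcal E$, every genuine chain is plausible. Moreover, by Lemma S2(b), every plausible chain satisfies
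$$r\log2-C\sqrt r\le2\kappa'm\le2\kappa'r.$$
Hence $r(\tau)\le r_0$, where the integer $r_0\ge1$ depends on $\varepsilon$ but not on $L$. Put $K=5e^{1+r_0}$, and now fix an even $L$ such that
$$L>16K,\qquad\log\frac{L-r_0+2}{L+1}\ge2\kappa'-\log2. \tag{S2}$$

**Step 2: plausible chains have canonical positions.** Work on $\mathcal E$, and let $\tau$ be plausible. Since $2\mathcal D(\widehat A_\tau,A_\tau)\le r_0$, all eigenvalues of $A_\tau^{-1}\widehat A_\tau$ are at least $e^{-1-r_0}$. Plausibility gives $\widehat A_\tau\preceq5A_0$. Thus $A_\tau\preceq KA_0$.

Let $y_0=0$, and let $y_t\in\mathbb Z^n$ be the sum of the first $t$ rows of $M_\tau$. For an electrode $i$, let $\bar y_i$ be the average of $y_{0i},\dots,y_{Li}$. Applying $R$ to this sequence gives $M_\tau e_i$. Therefore
$$\sum_{t=0}^L(y_{ti}-\bar y_i)^2=e_i^\top M_\tau^\top A_0^{-1}M_\tau e_i\le K\,e_i^\top M_\tau^\top A_\tau^{-1}M_\tau e_i\le K,$$
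because $M_\tau^\top A_\tau^{-1}M_\tau$ is a projection. The $y_{ti}$ are integers, so all but $4K$ of them equal one integer nearest to $\bar y_i$.

It follows that there is a unique $z_0(\tau)\in\mathbb Z^n$ such that the points $z_t(\tau)=z_0(\tau)+y_t$ have the following property:
$$\text{for every }i,\text{ the }i\text{th coordinate of }z_t(\tau)\text{ is nonzero for at most }4K\text{ values of }t. \tag{S3}$$
The entries of $z_0(\tau)$ are at most $L$ in absolute value, and they vanish outside the at most $2L$ endpoints of the channels of $\tau$. For a genuine chain, uniqueness gives $z_t(\tau)=\pm e_{i_t}$.

**Step 3: errors do not propagate.** Remain on $\mathcal E$. By uniqueness, a chain and its reversal have the same canonical points in opposite order.

Suppose that plausible chains $\tau,\tau'$ share a block, starting after positions $u$ and $u'$ respectively. The difference $z_{u+t}(\tau)-z_{u'+t}(\tau')$ is constant for $t=0,\dots,L/2$. Since $L/2+1>8K$, property (S3) shows that each coordinate of this difference vanishes for some $t$. The difference is therefore zero. Induction along the links in Step 4 of Algorithm 1 now yields
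$$M^\top w(\tau)=z_0(\tau)-z_0(\tau_*) \tag{S4}$$
throughout the selected component.

The sum of the coordinates of $z_t(\tau)$ does not depend on $t$, and it is preserved by links. Hence positive and negative genuine chains lie in different components. Since $\Delta=n^{o(1)}$, the diameter of the tree tends to infinity. By Lemma S3 and the reversal links, all positive genuine chains lie in one component. The same holds for the negative ones.

**Step 4: wrong chains are rarely tight.** Call a chain *spurious* if it is tight, is not genuine, and has $r(\tau)\le r_0$. On $\mathcal E$, every tight chain is genuine or spurious.

Consider a chain that is not genuine and has $r(\tau)\le r_0$. If $m(\tau)=1$, then $\mathcal D(A_0,A_\tau)>0$. If $m(\tau)\ge2$, then Lemma S2(a) and (S2) give $\mathcal D(A_0,A_\tau)\ge\kappa'\{m(\tau)-1\}$. The matrix $A_\tau$ has finitely many possible values, and it determines $m(\tau)$. By continuity, we can choose $\eta\in(0,1)$ and $\gamma>0$, depending only on $\varepsilon$, such that every spurious chain satisfies
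$$\mathcal D(\widehat A_\tau,A_\tau)\ge\kappa\{m(\tau)-1\}+\gamma.$$
By Lemma S1 and the count in Step 1, the expected number of spurious chains containing a given channel is at most $e^{-p\gamma+o(p)}$.

Choose $c_1=c_1(\varepsilon)>0$ so that, for large $n$, each of the following is at most $n^{-c_1}$: this expectation, $\Pr(\mathcal E^c)$, and the probability that a given genuine chain is not tight. Put $\delta=c_1/4$.

**Step 5: the output.** For each electrode $i$, fix a path with $L$ edges that starts at $i$. Its positive and negative chains are retained or rejected together. Each channel lies in only $n^{o(1)}$ genuine chains. On $\mathcal E$, the fixed path is therefore retained if it is tight and none of its channels lies in a spurious chain. So it is retained with probability at least $1-(L+2)n^{-c_1}$.

By Markov's inequality, with probability $1-O(n^{-c_1/2})$ the event $\mathcal E$ holds, at least $n/2$ fixed paths are retained, and there are at most $n^{1-c_1/2}$ spurious chains. Algorithm 1 then selects one of the two components that contain genuine chains.

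Since $M^\top$ is injective, (S4) shows that the rows of $W$ correspond to the distinct points $z_0(\tau)$ of the retained chains in this component. This gives (3) with $z_*=z_0(\tau_*)$. The set $\mathcal I$ contains every electrode whose fixed path is retained, and every row of $\Gamma$ comes from a retained spurious chain.

By Step 2, the entries of $\Gamma$ are at most $L$ in absolute value, and each row has at most $2L$ nonzero entries. By the retention rule, each column has at most $\Delta n^\delta$ nonzero entries. Bounding the squared operator norm by the product of the largest absolute row and column sums, we obtain
$$\|\Gamma^\top\Gamma\|_F^2\le\|\Gamma\|_2^2\|\Gamma\|_F^2\le(2L^3\Delta n^\delta)(2L^3n^{1-c_1/2})=n^{1-c_1/4+o(1)}.$$
The theorem follows with $c=c_1/5$. ∎

## S5 Proof of Theorem 2

### Part (a)

Compute $W$ from $p=\lceil(2+\varepsilon/2)\log_2n\rceil$ background columns. Let $x_1,\dots,x_k$ be the other background columns, so that $k\to\infty$. Let $H$ be the centering projection on vectors indexed by the rows of $W$. We reject when
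$$S=\frac{1}{\sqrt{2n}}\Big(\|HWx\|_2^2-\frac1k\sum_{t=1}^k\|HWx_t\|_2^2\Big)>z_\alpha.$$
The subtraction removes the bias caused by the wrong rows of $W$.

Assume without loss of generality that $\bar\mu=0$, and work on the event in Theorem 1. Let $F$ be the stacked matrix in (3), and put $G=(HWM)^\top HWM=F^\top HF$. We have
$$F^\top F=I_{\mathcal I}^\top I_{\mathcal I}+\Gamma^\top\Gamma,\qquad\|F\|_2^2\le1+n^{(1-c)/2},\qquad|\mathcal I^c|=o_P(n).$$
The matrix $F^\top F-G$ has rank at most one and norm at most $\|F\|_2^2$. It follows that $\|G-I\|_F=o_P(\sqrt n)$ and $\|G\|_2=o(\sqrt n)$.

Put $\lambda=\mu^\top G\mu/\sqrt{2n}$. When $|\mathcal I|\ge n/2$, the Cauchy–Schwarz inequality and $\sum_i\mu_i=0$ give
$$\mu^\top G\mu\ge\min_t\sum_{i\in\mathcal I}(\mu_i-t)^2\ge\|\mu\|_2^2-2\sum_{i\notin\mathcal I}\mu_i^2.$$
The last sum has expectation at most $n^{-c}\|\mu\|_2^2$. Hence $\lambda\ge\theta-o_P(1)$ on $\Theta(\theta)$.

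The columns $x,x_1,\dots,x_k$ are independent of $W$. Conditionally on $W$,
$$\operatorname{var}(\mu^\top G\zeta)\le\|G\|_2\,\mu^\top G\mu,\qquad\operatorname{var}\{\zeta^\top(G-I)\zeta\}=2\|G-I\|_F^2.$$
The average subtracted in $S$ has conditional mean $\operatorname{tr}G$ and conditional variance $2\|G\|_F^2/k=o_P(n)$. Therefore
$$S=\lambda+\frac{\|\zeta\|_2^2-n}{\sqrt{2n}}+o_P(1+\sqrt\lambda).$$
The second term converges to $N(0,1)$. The level thus tends to $\alpha$, and the power is at least $\Phi(\theta-z_\alpha)-o(1)$, uniformly. Multiplying the test by a factor $1-o(1)$ makes its level at most $\alpha$. Proposition 1(a) gives the matching upper bound. ∎

### Part (b)

We use the second moment method of Ingster and Suslina (2003), conditionally on part of the data. For fixed $\theta$, put $D=\sqrt{\log n}$. For $\theta=n^\nu$ and $\Delta=d$, put $D=n^{3\nu}$. With $c$ as in Lemma S4 and $\nu$ small enough, both cases satisfy
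$$\theta^2/D\to0,\qquad\theta^2Dn^{-c/2}\to0,\qquad\theta^4/n\to0,\qquad b:=\lfloor n/D\rfloor\ge n^{1-\varepsilon/8}. \tag{S5}$$

**Step 1: the priors.** Call the first $b$ electrodes hubs, and join them in a fixed path. Attach each of the other $N=n-b$ electrodes $i$ to an independent uniform hub $J_i$, through the channel $Y_i=V_{J_i}-V_i$. The number of electrodes attached to a hub is binomial with mean at most $2D$. It is at least $k$ with probability at most $(2eD/k)^k$. When $D=\sqrt{\log n}$, all degrees are therefore at most $\log n$ with probability tending to one.

Under the null, $\mu=0$. Under the alternative, draw independent uniform signs $\sigma_1,\dots,\sigma_b$, put $a^2=\theta\sqrt{2/n}$, and set
$$\mu_j=a\sigma_j\quad(j\le b),\qquad\mu_i=2a\sigma_{J_i}\quad(i>b).$$
Then $\|\mu\|_2^2\ge3a^2n$ for large $n$, and $\mathbb E(n\bar\mu^2)=O(a^2D)$. So $\mu\in\Theta(\theta)$ with probability tending to one.

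It now suffices to show that the two mixture laws of $X$ are at total variation distance $o(1)$. We prove this for the larger observation consisting of the hub potentials $\mathcal V=(V_1,\dots,V_b)$ and the channels $Y_i$. The two laws of $\mathcal V$ have chi-square divergence $\cosh(a^2)^b-1$, which tends to zero because $ba^4\le2\theta^2/D$. It remains to compare the conditional laws of the $Y_i$, with $\mathcal V$ drawn under the null.

**Step 2: the conditional likelihood ratio.** Let $\varphi$ be the $N(0,I_T)$ density. Given $\mathcal V$, under the null, the $Y_i$ are independent with density $\rho_0(y)=b^{-1}\sum_j\varphi(y-V_j)$. Given $\mathcal V$ and $\sigma$, under the alternative, they are independent with density
$$\rho_\sigma(y)=b^{-1}\sum_j\varphi(y-V_j+2a\sigma_je_1).$$
We use the notation of Lemma S4, regarding $\pi_j$ and $u_j$ as functions of $y$. Given $\mathcal V$, the signs are independent with means $\tanh(av_j)$. Put $\xi_j=\sigma_j-\tanh(av_j)$. Then
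$$\frac{\rho_\sigma}{\rho_0}-1=\sum_j\pi_j(e^{-2a\sigma_ju_j-2a^2}-1)=f_0-\sum_j\xi_jf_j,$$
where
$$f_j=e^{-2a^2}\pi_j\sinh(2au_j),\qquad f_0=\sum_j\pi_j\big[e^{-2a^2}\{\cosh(2au_j)-\tanh(av_j)\sinh(2au_j)\}-1\big].$$
Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho_0)$.

By Taylor expansion, the bracket in $f_0$ is $2a^2\psi(u_j,v_j)$ plus a remainder. At independent standard normal arguments, this remainder has $L^2$ norm $O(a^4)$. Jensen's inequality, Lemma S4 and (S5) give
$$\mathbb E(N\|f_0\|^2)\le Cn(a^4n^{-c}+a^8)\to0. \tag{S6}$$

Define the positive semidefinite $b\times b$ matrix $B$ by $B_{jk}=N\langle f_j,f_k\rangle$. For $h\in\mathbb R^b$, Jensen's inequality gives
$$\Big\|\sum_jh_jf_j\Big\|^2\le\mathbb E\{h_J^2\sinh^2(2au_J)\mid\mathcal V\}\le Ca^2\|h\|_2^2/b.$$
Thus $\|B\|_2\le Cna^2/b$. By the Cauchy–Schwarz inequality and Lemma S4,
$$\mathbb E\operatorname{tr}B\le N\,\mathbb E\{\pi_J\sinh^2(2au_J)\}\le Cna^2n^{-c/2}.$$
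Since $\|B\|_F^2\le\|B\|_2\operatorname{tr}B$, we conclude that
$$\mathbb E\|B\|_F^2\le C\theta^2Dn^{-c/2}\to0. \tag{S7}$$

**Step 3: the second moment.** Let $q_j=N\langle f_0,f_j\rangle$, so that $\|q\|_2^2\le\|B\|_2N\|f_0\|^2$. Let $\xi'$ be an independent copy of $\xi$ given $\mathcal V$. Using $1+t\le e^t$, the conditional second moment of the likelihood ratio of all the $Y_i$ is at most
$$\mathbb E_{\xi,\xi'}\exp\{N\|f_0\|^2-q^\top(\xi+\xi')+\xi^\top B\xi'\}.$$
The $\xi_j$ are independent and centered, and each lies in an interval of length 2. Hoeffding's lemma gives $\mathbb Ee^{h^\top\xi}\le e^{\|h\|_2^2/2}$. We may thus replace $\xi$, and then $\xi'$, by standard Gaussian vectors when bounding the exponential moments. By the Cauchy–Schwarz inequality, when $\|B\|_2<1/2$ the second moment is at most
$$\exp(N\|f_0\|^2+2\|q\|_2^2)\,\det(I-4B^2)^{-1/4}.$$
By (S6) and (S7), this tends to one in probability. The conditional total variation distance therefore tends to zero in probability, and hence in mean. This proves $\limsup\beta_n\le\alpha$. The constant test gives $\beta_n\ge\alpha$. ∎

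## S6 Proofs of Theorem 3 and Proposition 2

Let $\phi$ be exactly invariant on $\mathcal M(2)$. Each map $V\mapsto MV$ is onto, so $\phi$ is unchanged almost everywhere when rows of $X$ are permuted or change sign. The path $1,2,3,4,\dots,n$ has channels $X_l=V_{l+1}-V_l$. The path $2,1,3,4,\dots,n$ has channels $-X_1,X_1+X_2,X_3,\dots,X_d$. Together these operations generate $GL_d(\mathbb Z)$. Hence
$$\phi(\gamma X)=\phi(X)\quad\text{almost everywhere, for every }\gamma\in GL_d(\mathbb Z). \tag{S8}$$

**Proof of Theorem 3(a).** Moore's (1966) theorem implies that $SL_d(\mathbb Z)$ acts ergodically on $SL_d(\mathbb R)/\mathcal H$ whenever $\mathcal H$ is a closed noncompact subgroup. When $T<d$, the $d\times T$ matrices of rank $T$ form one orbit of $SL_d(\mathbb R)$, whose complement is Lebesgue null. The stabilizer of $(e_1,\dots,e_T)$ contains $I+te_1e_d^\top$ for all real $t$, so it is noncompact. By (S8), $\phi$ is constant almost everywhere. ∎

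**Proof of Theorem 3(b).** Keep only the first $d$ columns. The group generated by the rows of $X$ is $\{z^\top V:z\in\mathcal A\}$, which does not depend on the montage. Let $\mathcal S$ be the set of its nonzero elements with squared norm at most $3d$. Accept the null if and only if
$$|\mathcal S|=n(n-1)\qquad\text{and}\qquad\frac1{2n}\sum_{w\in\mathcal S}w_1^2\le\chi^2_{d,\alpha},$$
where $\chi^2_{d,\alpha}$ is the upper $\alpha$ quantile. This detector is exactly invariant. When $\mathcal S=\{V_i-V_j:i\ne j\}$, it coincides with the test of Proposition 1(a).

Under the null, all these differences belong to $\mathcal S$ with probability tending to one, by the chi-square tail bound. Every other nonzero $z\in\mathcal A$ has $\|z\|_2^2\ge4$. It therefore suffices to prove that, uniformly in $\mu$, with probability tending to one no such $z$ has $\|z^\top V\|_2^2\le3d$.

In an orthonormal basis of $\mathbf 1^\perp$, the map $z\mapsto z^\top V$ is a $d\times d$ matrix with independent normal entries of variance one. Each row is within distance $t$ of the span of the others with probability at most $t$. The least singular value is at least $d^{-1/2}$ times the least such distance. So it is at least $d^{-5/2}$ with probability at least $1-1/d$, and we may restrict attention to $\|z\|_2^2\le3d^6$.

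A shift only decreases the Gaussian probability of a centered ball. Chernoff's bound thus gives
$$\Pr(\|z^\top V\|_2^2\le3d)\le(te^{1-t})^{d/2},\qquad t=3/\|z\|_2^2\le3/4.$$
At most $(2n+1)^{\sqrt d}$ integer vectors have $\|z\|_2^2\le\sqrt d$, so their total contribution tends to zero.

For $k\ge\sqrt d$, projection onto $d$ coordinates and a volume comparison show that at most $\{C(1+k/d)\}^{d/2}$ vectors of $\mathcal A$ have $\|z\|_2^2\le2k$. The shell $k<\|z\|_2^2\le2k$ therefore contributes at most
$$\{C(1/k+1/d)\}^{d/2}\le(C/\sqrt d)^{d/2}.$$
There are $O(\log d)$ dyadic shells, so the sum tends to zero. ∎

**Proof of Proposition 2.** Let $\phi(X)=g\{S(X)\}$. This function is continuous, so (S8) holds everywhere.

Fix $X$ and $i\ne j$. The function $t\mapsto\phi\{(I+te_ie_j^\top)X\}$ has period one. It is built from arithmetic operations, maxima and exponentials. By the o-minimality of the real exponential field (Wilkie 1996), each of its level sets is a finite union of points and intervals. The level set through $t=0$ contains all integers, and hence contains a half-line. By periodicity it is the whole line. These elementary matrices generate $SL_d(\mathbb R)$, so $\phi$ is invariant under that group.

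ReLU networks and the softmax map are globally Lipschitz, and softmax weights are bounded. Thus the Lipschitz constant of $\phi$ on a ball of radius $t\ge1$ is $O(t)$. Suppose that $X$ and $X'$ differ only in the first row, and let $A_t=\operatorname{diag}(t^{1-d},t,\dots,t)\in SL_d(\mathbb R)$. Since $d\ge3$,
$$|\phi(X)-\phi(X')|=|\phi(A_tX)-\phi(A_tX')|=O(t^{2-d})\to0\qquad(t\to\infty).$$
So $\phi$ does not depend on the first row. The same argument applies to every row, and $\phi$ is constant. ∎
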